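# Beyond Expected Budgets: The Arithmetic of Security Values When a Player Can Enter Only Two Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paarporn and Marden use strategies with uniform marginals to bound security values in General Lotto games where one player can enter only a few contests. We study how far these strategies can be improved when that player is limited to two of $C$ contests and both budgets must hold in every realization. The answer depends on the denominator $q$ of the budget ratio $r\in(0,C)$, where $q=\infty$ for irrational $r$. The contest values determine finitely many critical ratios. For all values, uniform strategies are strictly suboptimal if $r$ is at distance less than $1-1/q$ from a critical ratio. If the values are not too dispersed, they are optimal at every other $r$. Under the same assumption, and away from the next lower critical ratio, we bound the improvement from both sides. These bounds meet as the most valuable undefended contest is replicated. In a four-contest example with parameter $\beta\in(1,2)$, uniform strategies are optimal in $(\beta,\beta+1]$ exactly at the fractions $(\lfloor n\beta\rfloor+1)/n$.

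## I. Introduction

A defender of several assets must divide its resources without knowing where an opponent will strike. The opponent faces a similar problem, often with the added difficulty that it can operate in only a few places at once. Both want guarantees that hold whatever the other does.

Colonel Blotto games model this competition with *hard* budgets, which every realized allocation must respect. They have been solved for two contests [2], [3] and for equally valued contests [4]. General Lotto games impose budgets only in expectation and are solved for arbitrary values [5], [6]. When every contest is small enough, the Lotto marginals can be coupled to meet hard budgets [7]. Equilibrium computation is studied in [7], [8], [9].

Paarporn and Marden [1] introduced a Lotto game in which one player can enter only $K$ contests. They bound its security values analytically for $K=1$ and numerically for $K=2$, using uniform marginals. They also relate the restriction to minimum investment thresholds. A threshold limits the number of contests in every realization only when the budget is hard. Moreover, $K=2$ is the first case in which their strategies can be played with a hard budget. This leads us to ask: *under hard budgets, when can the restricted player improve on uniform strategies, and by how much?*

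For $K=2$, the answer is arithmetic. Theorem 3.1 gives a criterion for optimality in terms of the denominator of the budget ratio. The criterion is necessary for all contest values and sufficient under a bound on their dispersion. Under that bound and one further condition on the ratio, Theorem 3.2 gives an asymptotically sharp estimate of the improvement.

The closest earlier result is Roberson's [4]. For $C$ equal contests and a budget ratio between $C-1$ and $C$, his weaker player uses equally spaced amounts on two contests, and the value is a staircase. Our discrete strategies extend his, and his formula is a special case of ours. To our knowledge, the dependence on the denominator of a general ratio is new. We also borrow the equalizing coverage of security games [10], Gomory's fractional-part inequality [11], and systematic rounding [12].

## II. Problem formulation

### A. Restricted Lotto games

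Players $\mathcal X$ and $\mathcal Y$ have budgets $X,Y>0$. There are $C\ge2$ contests with values $v_1\ge\dots\ge v_C>0$, which we do not normalize. We set $v_{C+1}:=0$. Ties go to $\mathcal X$, so allocations $x,y\in\mathbb R^C_{\ge0}$ give $\mathcal Y$ the payoff

$$\pi_{\mathcal Y}(x,y)=\sum_c v_c\,\mathbf 1\{y_c>x_c\}.$$

Player $\mathcal X$ receives the remaining value.

In the game $\mathrm{RL}^2(X,Y;v)$ of [1], budgets hold in expectation and $y$ has at most two positive entries. The bound [1, (18)] comes from strategies of the following form. With probability $1-\delta$, player $\mathcal Y$ allocates nothing. Otherwise it draws a pair $S$ and gives each $c\in S$ a uniform amount in $[0,2\beta_{S,c}Y/\delta]$, where the two shares $\beta_{S,c}$ sum to one.

Under a hard budget both intervals must lie in $[0,Y]$, which forces $\delta=1$ and $\beta_{S,c}=1/2$. The allocation $(\xi,Y-\xi)$, with $\xi$ uniform on $[0,Y]$, then realizes these marginals. We call such a split over a random pair a *uniform strategy*.

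### B. The restricted game with hard budgets

In the *Restricted Blotto game* $\mathrm{RB}^2(X,Y;v)$, player $\mathcal X$ randomizes over allocations with $\sum_c x_c\le X$. Player $\mathcal Y$ randomizes over allocations with $\sum_c y_c\le Y$ and at most two positive entries.

We scale so that $Y=1$ and write $r=X/Y$. Without loss of generality $x\in[0,1]^C$. We assume $0<r<C$, since otherwise $\mathcal X$ wins every contest. For a strategy $F$ of $\mathcal X$, the best-response payoff of $\mathcal Y$ is

$$w(F)=\sup_{c\ne d,\ u\in[0,1]}\big[G_c(u)+G_d(1-u)\big],\qquad G_c(u):=v_c\,\mathbb P(x_c<u).\tag{1}$$

**Proposition 2.1.** *The max-min and min-max values of $\pi_{\mathcal Y}$ in $\mathrm{RB}^2$ equal a common number $W(r)$, and $\mathcal X$ has an optimal strategy.*

*If $r=p/q$, then $W(r)$ is the value of the following finite game. Player $\mathcal X$ picks $n\in\{0,\dots,q\}^C$ with $\sum_c n_c\le p$. Player $\mathcal Y$ picks $c\ne d$ and $j\in\{1,\dots,q\}$ and receives*

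$$v_c\mathbf 1\{n_c<j\}+v_d\mathbf 1\{n_d<q+1-j\}.\tag{2}$$

*An optimal distribution of $n$ gives an optimal strategy $x=n/q$.*

The proof is in Appendix A.

A uniform split over $\{c,d\}$ earns $v_c(1-x_c)+v_d(1-x_d)$, which is affine in $x$. By the minimax theorem, the best guarantee from uniform strategies is

$$U(r):=\min_{a\in[0,1]^C,\ \sum_c a_c\le r}\ \max_{c\ne d}\ \big[v_c(1-a_c)+v_d(1-a_d)\big].\tag{3}$$

Thus $W(r)\ge U(r)$. If $\mathcal X$ had only an expected budget, it could hold $\mathcal Y$ to $U(r)$ by allocating $1$ to contest $c$ with probability $a_c$. The difference $W-U$ is therefore both the improvement available to $\mathcal Y$ and the cost to $\mathcal X$ of its own hard budget.

## III. Results

### A. Main theoretical results

Let $H_j:=\sum_{c\le j}1/v_c$, and define the *critical ratios*

$$b_j:=\sum_{c<j}\Big(1-\frac{v_j}{v_c}\Big),\qquad j=1,\dots,C+1.$$

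Here $b_j$ is the coverage needed to bring every $v_c(1-a_c)$ down to at most $v_j$. We have $0=b_1\le\dots\le b_{C+1}=C$.

Throughout, $k$ is the index with $b_k<r\le b_{k+1}$, and we call contests $1,\dots,k$ *defended*. Note that

$$b_k=k-v_kH_k,\qquad b_{k+1}=k-v_{k+1}H_k,\qquad r<k.\tag{4}$$

The distance from $r$ to the nearest critical ratio is

$$\Delta(r):=\min\{r-b_k,\ b_{k+1}-r\}.$$

Denominators are taken in lowest terms, and an irrational number has denominator $\infty$. We write $\langle z\rangle$ for the fractional part of $z$.

Our assumption on the dispersion of the values is

$$v_kH_{\lceil r\rceil}\ge2.\tag{A}$$

It holds whenever $r\ge2v_1/v_C$. It also holds whenever $r>1$ and the defended contests have equal values.

**Theorem 3.1.** *Let $r\in(0,C)$ have denominator $q$.*

1) *(Necessity) For any contest values, if $\Delta(r)<1-1/q$, then $W(r)>U(r)$.*

2) *(Sufficiency) Under (A), $U(r)=2(k-r)/H_k$, and*

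$$W(r)=U(r)\iff\Delta(r)\ge1-\frac1q.$$

The second result measures the improvement just below a critical ratio. Define the *effective ratio*

$$r^*:=\inf_{D=1,2,\dots}\frac{\lfloor Dr\rfloor+b_{k+1}}{D+1}.\tag{5}$$

The terms tend to $r$. Hence $r^*\le r$, and the infimum is attained if $r^*<r$.

**Theorem 3.2.** *Assume (A) and $\lfloor r\rfloor\ge b_k+1$. If $r^*=r$, then $W(r)=U(r)$. Otherwise, let $D$ attain (5), and let $N$ be the number of contests of value $v_{k+1}$, with $N=1$ if $k=C$. Then*

$$\theta\,\frac{2(r-r^*)}{H_k}\ \le\ W(r)-U(r)\ \le\ \frac{2(r-r^*)}{H_k},\tag{6}$$

*where*

$$\theta:=\frac{N(1-\langle Dr\rangle)}{N(1-\langle Dr\rangle)+k(k-b_{k+1})}.$$

Adding contests of value $v_{k+1}$ changes none of $k$, $H_k$, $U$ or $r^*$, and it sends $\theta$ to $1$. The upper bound in (6) is therefore the best possible one that depends only on $r$ and $v_1,\dots,v_{k+1}$.

If $k=C$, then $\theta=1$ and (6) gives the exact value. In particular, let $C-1<r<C$ and $v_CH_C\ge2$, and put $m=\lceil1/\langle r\rangle\rceil$. Then $r^*=C-1+1/m$, so $W=2(1-1/m)/H_C$. For $v_c=1/C$ this is Roberson's formula $(2m-2)/(mC^2)$ [4].

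Some assumption is needed for the equivalence in Theorem 3.1. Appendix C gives an instance that violates (A) and has $\Delta(r)=1-1/q$ but $W>U$.

### B. A four-contest case study

**Corollary 3.3.** *Let $\beta\in(1,2)$ and $v=(1,1,1,(2-\beta)/3)$. Then $W(r)=U(r)$ for all $r\in(1,\beta]$. For $r\in(\beta,\beta+1]$, equality holds if and only if*

$$r=\frac{\lfloor n\beta\rfloor+1}{n}\quad\text{for some integer }n\ge1.$$

*Proof.* Here $b_3=0$ and $b_4=\beta+1$, so $k=3$ and (A) holds. Since $r>1$, the criterion reads $r\le\beta+1/q$. For $r>\beta$, this says that $r=p/q$ with $0<p-q\beta\le1$, that is, $p=\lfloor q\beta\rfloor+1$. Reducing a fraction to lowest terms preserves the inequalities $0<p-q\beta\le1$. ∎

For $\beta=\sqrt2$, the answer alternates along the following increasing ratios.

| $r$ | $\Delta(r)$ | $1-1/q$ | Uniform strategies optimal? |
|---|---|---|---|
| $3/2$ | 0.914 | 0.500 | yes |
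| $11/7$ | 0.843 | 0.857 | no |
| $8/5$ | 0.814 | 0.800 | yes |
| $13/8$ | 0.789 | 0.875 | no |
| $5/3$ | 0.748 | 0.667 | yes |
| $7/4$ | 0.664 | 0.750 | no |

In this family, every rational ratio in $(1,2)$ is an isolated point of optimality for a suitable $\beta$, and no irrational ratio in $(1,2)$ is.

## IV. Establishing the criterion and the bounds

Call an entry $x_c$ *partial* if $0<x_c<1$. Necessity follows from two estimates for a strategy that holds $\mathcal Y$ to $U(r)$. Such a strategy needs at least $2-2/q$ partial entries on average, and it can afford at most $2\Delta(r)$.

### A. Establishing necessity

For a strategy $F$, define a measure on $(0,1)$ by $\mu(B):=\sum_c\mathbb P(x_c\in B)$. Its total mass $|\mu|$ is the expected number of partial entries. We call $\mu$ *symmetric* if it is invariant under $u\mapsto1-u$.

**Lemma 4.1.** *If $\sum_c x_c=r$ almost surely and $\mu$ is symmetric, then $|\mu|\ge2(1-1/q)$.*

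*Proof.* Let $D$ be a positive integer. The sum $\sum_c\langle Dx_c\rangle$ is nonnegative and congruent to $Dr$ modulo $1$, so it is at least $\langle Dr\rangle$. Only partial entries contribute to it. Taking expectations and using symmetry gives

$$2\langle Dr\rangle\le\int\big(\langle Du\rangle+\langle D(1-u)\rangle\big)\,d\mu(u)\le|\mu|.$$

Finally, $\sup_D\langle Dr\rangle=1-1/q$. ∎

**Lemma 4.2.** *Suppose that $r$ is not an integer and $w(F)=U(r)$. Then $\sum_c x_c=r$ almost surely, $\mu$ is symmetric, and $|\mu|\le2\Delta(r)$.*

*Proof.* Write $w=U(r)$, which is positive because $r<C$. We use the following observation:

$$\text{if }a\in[0,1]^C\text{ has objective at most }w\text{ in (3), then }\textstyle\sum_c a_c\ge r.\tag{7}$$

Otherwise $a+\varepsilon(\mathbf 1-a)$ would be feasible for small $\varepsilon>0$, with objective at most $(1-\varepsilon)w$.

*Step 1: the tight pairs.* Put $a_c=\mathbb E x_c$ and $h_c=v_c(1-a_c)=\int_0^1G_c$. Integrating the inequalities implied by (1) gives $h_c+h_d\le w$ for $c\ne d$. By (7), $\sum_c a_c=r$, so $\sum_c x_c=r$ almost surely. Since $a$ is feasible in (3), the two largest $h_c$ sum to exactly $w$.

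Let $j$ be the largest index that maximizes $h_j$. Set

$$s=h_j,\qquad s'=w-s,\qquad T=\{c\ne j:h_c=s'\}.$$

The set $T$ is nonempty. If $c\notin T\cup\{j\}$, then $h_c<s'$. For such $c$ we have $a_c=0$, since otherwise lowering $a_c$ slightly would contradict (7). Thus $x_c=0$ almost surely and $v_c<s'$.

For $c\in T$, equality of the integrals gives

$$G_c(u)+G_j(1-u)=w\quad\text{for almost every }u\in(0,1).\tag{8}$$

By left continuity, the functions $G_c$ with $c\in T$ agree on $(0,1]$. Call this function $g$.

Since $r$ is not an integer, partial entries occur. By (8), both $g$ and $G_j$ are then nonconstant on $(0,1)$. Hence $0<a_c<1$ for every $c\in T\cup\{j\}$.

*Step 2: the defended contests.* Let $H_T=\sum_{c\in T}1/v_c$. Raise $h_j$ by a small $\varepsilon>0$ and lower each $h_c$, $c\in T$, by $\varepsilon$. The objective in (3) remains $w$, and $\sum_c a_c$ changes by $\varepsilon(H_T-1/v_j)$. If $s>s'$, the same is true for small $\varepsilon<0$. By (7), one of two cases holds:

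- (i) $H_T=1/v_j$;
- (ii) $H_T>1/v_j$ and $s=s'$.

In both cases $v_j\le v_c$ for all $c\in T$. In case (i) this follows from $1/v_c\le H_T$, and in case (ii) from the choice of $j$. Every other contest has $v_c<s'\le s<v_j$.

So $T\cup\{j\}=\{1,\dots,\ell\}$ for some $\ell$, with $v_j=v_\ell$ and $v_{\ell+1}<w/2<v_\ell$. In both cases,

$$r=\ell-s'H_T-s/v_j=\ell-H_\ell w/2.$$

It follows that $b_\ell<r<b_{\ell+1}$. Therefore $\ell=k$ and $w=2(k-r)/H_k$.

*Step 3: symmetry.* Let $\nu$ be the Stieltjes measure of $g$ on $(0,1)$, and let $\check\nu$ be its image under $u\mapsto1-u$. By (8),

$$\mu=H_T\,\nu+\check\nu/v_j.$$

This is symmetric in case (i). In case (ii), $T$ has at least two members, and their $h$-values sum to $w$. Then $g(u)+g(1-u)=w$ almost everywhere, so $\nu=\check\nu$ and $\mu$ is again symmetric.

*Step 4: total mass.* By (8), $g(0+)=w-G_j(1)$. Hence

$$|\mu|=H_k\big(g(1)+G_j(1)-w\big).\tag{9}$$

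We claim that $g(1)$ and $G_j(1)$ are both at most $\min\{v_k,\ w-v_{k+1}\}$.

Pairing any $c\le k$ with contest $k+1$ and letting $u\uparrow1$ in (1) gives $G_c(1)\le w-v_{k+1}$. For $k=C$, the same bound follows by taking $u=1$.

Clearly $G_j(1)\le v_j=v_k$. If $|T|=1$, then case (i) holds and the member of $T$ has value $v_k$, so $g(1)\le v_k$. If $|T|\ge2$, then (1) gives $g(1)\le w-g(0+)=G_j(1)\le v_k$. This proves the claim.

Substituting in (9) and using (4),

$$|\mu|\le2H_k\min\{v_k-w/2,\ w/2-v_{k+1}\}=2\Delta(r).\qquad∎$$

*Proof of Theorem 3.1, part 1.* The hypothesis forces $q>1$. If $W(r)=U(r)$, Proposition 2.1 provides a strategy with $w(F)=U(r)$. Lemmas 4.1 and 4.2 then give $\Delta(r)\ge1-1/q$, a contradiction. ∎

### B. Establishing sufficiency

From now on, write $H=H_k$ and $b=b_{k+1}$. Define a probability vector on the defended contests by $\sigma_c:=1/(v_cH)$.

We use the Birkhoff–von Neumann theorem in the following form. A nonnegative matrix with row sums $1$ and column sums at most $1$ is the matrix of marginals of a random injection from rows to columns.

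Under (A), $\sigma_c\le1/2$ for every $c$. Hence there is a random ordered pair of distinct defended contests with both marginals equal to $\sigma$. We call it a *$\sigma$-pair*.

The next lemma is proved in Appendix B. Its allocation uses exactly the minimum number of partial entries allowed by Lemma 4.1.

**Lemma 4.3.** *Let $\rho\in(0,k)$ have denominator $q_\rho$. Suppose that*

- (a) $\min\{\rho-b_k,\ k-\rho\}\ge1-1/q_\rho$;
- (b) *$\rho$ is an integer, or $v_kH_{\lceil\rho\rceil}\ge2$.*

*Then there is a random allocation of total $\rho$ on the defended contests for which $G_1=\dots=G_k=:g$ and*

$$g(u)+g(1-u)\le\frac{2(k-\rho)}H\quad(0<u<1),\qquad g(1)=\frac{k-\rho+1-1/q_\rho}H.$$

Let $F$ be a finite mixture of these allocations over ratios $\rho\le r$. Two defended contests yield $\mathcal Y$ at most $2(k-\mathbb E\rho)/H$. An attack involving exactly one defended contest yields at most $\mathbb E g(1)+v_{k+1}$. An attack involving none yields at most $2v_{k+1}=2(k-b)/H$, which is no more than the first bound. Thus

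$$w(F)\le\frac1H\max\Big\{2(k-\mathbb E\rho),\ \ 2k-\mathbb E\rho-b+1-\mathbb E[1/q_\rho]\Big\}.\tag{10}$$

*Proof of Theorem 3.1, part 2.* A uniform split over a $\sigma$-pair earns

$$\frac2H\sum_{c\le k}(1-x_c)\ge\frac{2(k-r)}H.$$

The coverage $a_c=1-(k-r)\sigma_c$ for $c\le k$, with $a_c=0$ otherwise, attains this bound in (3). So $U(r)=2(k-r)/H$.

If $\Delta(r)\ge1-1/q$, then Lemma 4.3 applies with $\rho=r$, because $k\ge b$. Since $b-r\ge1-1/q$, the first term in (10) is the maximum. Hence $W(r)\le U(r)$. The reverse implication is part 1. ∎

### C. Establishing the upper bound in Theorem 3.2

If $r^*=r$, then $\langle Dr\rangle\le b-r$ for every $D$, so $b-r\ge1-1/q$. Also $r-b_k\ge1$, and Theorem 3.1 gives $W=U$.

Now suppose that $r^*<r$. Then $r$ is not an integer. Player $\mathcal X$ will mix two rational budgets that approximate $r$ from below.

**Lemma 4.4.** *Under the assumptions of Theorem 3.2, there is a random $\rho\le r$, taking at most two values that each satisfy (a) and (b), such that*

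$$\mathbb E\rho=r^*,\qquad\mathbb E[1/q_\rho]=r^*-b+1.$$

*Proof.* Let $P=\lfloor Dr\rfloor+1$ and $L(m,n)=n-mr^*$. By (5), all integers $m\ge1$ and $n>mr$ satisfy

$$L(m,n)\ge r^*-b+1=L(D,P)>0.\tag{11}$$

In particular $\gcd(D,P)=1$, since dividing by a common factor would decrease $L$.

The integer solutions of $Pq'-Dp'=1$ with $q'\ge1$ are

$$(q_i,p_i)=(q_0+iD,\ p_0+iP),\qquad i\ge0,$$

where $1\le q_0\le D$. The reduced fractions $\rho_i=p_i/q_i$ increase to $P/D>r$. They satisfy

$$1/q_i=P-D\rho_i,\qquad\rho_i\ge(P-1)/D\ge\lfloor r\rfloor.\tag{12}$$

We first show that $\rho_0\le r^*$. If $D=1$, then $\rho_0=\lfloor r\rfloor\le(\lfloor r\rfloor+b)/2=r^*$. If $D\ge2$, then $q_0<D$ and $(P-p_0)/(D-q_0)>P/D>r$. Applying (11) to $(D-q_0,P-p_0)$ gives $L(q_0,p_0)\le0$, as required.

Let $i$ be the first index with $\rho_i\ge r^*$. We claim that $\rho_i\le r$. If $i=0$, then $\rho_0=r^*$. If $i\ge1$, then

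$$L(q_i,p_i)=L(q_{i-1},p_{i-1})+L(D,P)<L(D,P),$$

so (11) rules out $p_i>q_ir$.

Choose $\rho\in\{\rho_0,\rho_i\}$ with mean $r^*$. By (12), $\mathbb E[1/q_\rho]=L(D,P)=r^*-b+1$. Both values lie in $[\lfloor r\rfloor,r]$, so (b) holds and $\rho-b_k\ge1$.

It remains to check that $k-\rho_j\ge1-1/q_j$ for $j\in\{0,i\}$. This is equivalent to

$$z_j:=p_j-(k-1)q_j\le1.$$

By (12), the difference $k-\rho_j-1+1/q_j$ is a strictly decreasing affine function of $\rho_j$, whose value at $r^*$ is $k-b\ge0$. Hence $z_j\le1$ if $\rho_j\le r^*$. Since $z_j$ is an integer, $z_j\le0$ if $\rho_j<r^*$. This settles $j=0$.

Let $i\ge1$. The inequality $z_i\le1$ is immediate unless $\rho_i>k-1$. In that case $\lfloor r\rfloor=k-1$, and $z_{i-1}\le0$ together with (12) forces $\rho_{i-1}=k-1$ and $q_{i-1}=1$. Then $P-(k-1)D=1$, so $z_i=1$. ∎

For this mixture, both terms in (10) equal $2(k-r^*)$. Thus $W(r)\le2(k-r^*)/H$, which is the upper bound in (6).

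### D. Establishing the lower bound in Theorem 3.2

Fix $0<z<(1-\langle Dr\rangle)/(Dk)$ and put $\omega=(k-b)/(Nz)$. Player $\mathcal Y$ mixes three moves, with probabilities proportional to the following weights.

1. *Weight $D-1$.* Allocate $(j/D,\,1-j/D)$ to a $\sigma$-pair, with $j$ uniform on $\{1,\dots,D-1\}$.
2. *Weight $2$.* Draw $\xi$ uniformly from $(0,z)$. Allocate $1-\xi$ to a contest drawn from $\sigma$. Allocate $\xi$ to a uniformly chosen contest of value $v_{k+1}$, or discard it if $k=C$.
3. *Weight $\omega$.* Play a uniform split over a $\sigma$-pair.

Fix an admissible $x$. Moves 1 and 2 attack each defended contest at $D$ levels: $1/D,\dots,(D-1)/D$, and a level in $(1-z,1)$. At contest $c$, each level has weight $2\sigma_c$, so it contributes $2/H$ unless $x_c$ blocks it.

The entry $x_c$ blocks at most $\lfloor D(x_c+z)\rfloor$ levels. By the choice of $z$, the total number blocked is at most $\lfloor D(r+kz)\rfloor=\lfloor Dr\rfloor$.

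Using $v_{k+1}=(k-b)/H$, the weighted payoff of all three moves is at least

$$\frac2H\Big[kD-\lfloor Dr\rfloor+(k-b)\Big(1-\frac1{Nz}\sum_{c>k}x_c\Big)+\omega\Big(k-\sum_{c\le k}x_c\Big)\Big].$$

By the choice of $\omega$, every $x_c$ has coefficient $-\omega$ inside the brackets. The bracket is therefore at least $(D+1)(k-r^*)+\omega(k-r)$. Dividing by the total weight $D+1+\omega$ gives

$$W(r)\ge U(r)+\frac{D+1}{D+1+\omega}\cdot\frac{2(r-r^*)}H.$$

The first fraction is at least $1/(1+\omega/D)$, which tends to $\theta$ as $z$ approaches its upper limit. This completes the proof of Theorem 3.2. ∎

## V. Conclusion and Future Work

We studied hard budgets for a player restricted to two contests. Under (A), uniform strategies are optimal exactly when the budget ratio is at distance at least $1-1/q$ from every critical ratio. When also $\lfloor r\rfloor\ge b_k+1$, the largest possible improvement is determined by the approximation problem (5).

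We have not found a closed form for $W$ in every instance, although Proposition 2.1 reduces each rational ratio to a finite game. The exact criterion without (A) remains open, as does the size of the improvement just above a critical ratio. Our argument uses the reflection $u\mapsto1-u$, which is specific to two contests. It does not decide whether denominators matter for $K\ge3$.

## Appendix

### A. Proof of Proposition 2.1

Let $r=p/q$. Against $x=n/q$, a split $(u,1-u)$ over $(c,d)$ with $(j-1)/q\le u\le j/q$ earns at most (2). So $\mathcal X$ can hold $\mathcal Y$ to the value of the finite game.

Conversely, let $\mathcal Y$ implement $(c,d,j)$ by drawing $u$ uniformly from that interval. Given any admissible $x$, put $s_c=q\sum_{i\le c}x_i$ and

$$n_c=\lfloor s_c+\xi\rfloor-\lfloor s_{c-1}+\xi\rfloor,$$

where $\xi$ is uniform on $[0,1)$. Then $n_c\in\{\lfloor qx_c\rfloor,\lceil qx_c\rceil\}$, $\mathbb E n_c=qx_c$, and $\sum_c n_c\le p$. It follows that

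$$\mathbb P(n_c<j)=\mathbb P(u>x_c),\qquad\mathbb P(n_d<q+1-j)=\mathbb P(1-u>x_d).$$

Thus $x$ has the same payoffs as a mixed strategy of the finite game, and $\mathcal Y$ can guarantee that game's value.

For irrational $r$, take rationals $r_i\downarrow r$ and optimal strategies $F_i$ for $\mathcal X$. Along a subsequence, $F_i$ converges weakly on $[0,1]^C$ to a strategy $F$ that is admissible for $r$. The sets $\{x_c<u\}$ are open, so (1) gives $w(F)\le\sup_iW(r_i)$. At ratio $r$, player $\mathcal Y$ can still guarantee each $W(r_i)$. Both security values therefore equal $\sup_iW(r_i)$, and $F$ is optimal. ∎

### B. Proof of Lemma 4.3

Write $q=q_\rho$ and $R=k-\rho$. By (4), condition (a) says

$$R\ge1-1/q,\qquad\sigma_c\,(R+1-1/q)\le1\quad(c\le k).\tag{13}$$

We construct the *deficits* $1-x_c$, which must sum to $R$.

If $\rho$ is an integer, apply Birkhoff–von Neumann to $R$ rows equal to $\sigma$. Give the selected contests deficit $1$ and the others deficit $0$. Then $g=R/H$ on $(0,1]$, as required. Assume from now on that $\rho$ is not an integer.

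*Step 1: the amounts.* Let $Z$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$, or on $[0,1)$ if $q=\infty$. Put

$$Z'=\langle R-Z\rangle,\qquad M=\lfloor R-Z\rfloor.$$

Then $Z'$ has the same law as $Z$, and $Z+Z'+M=R$. By (13), $M\ge0$.

The nonzero deficits will be $M$ ones and the nonzero members of the pair $(Z,Z')$. Let $J\in\{1,2\}$ be the number of these partial deficits. With $n=\lfloor R\rfloor$, the *type* $\tau=(M,J)$ is one of $(n,1)$, $(n,2)$ and $(n-1,2)$. Moreover,

$$\mathbb EM=R-1+1/q,\qquad\mathbb E[M+J]=R+1-1/q.$$

*Step 2: room for the full deficits.* Each partial deficit will go to contest $c$ with probability $\sigma_c$. For the full deficits, we seek numbers $e_c^\tau$, for each type of positive probability, such that

$$0\le e_c^\tau\le1-J\sigma_c,\qquad\sum_c e_c^\tau=M,\qquad\mathbb E\,e_c^\tau=\sigma_c\,\mathbb EM.\tag{14}$$

Form a network with the following capacities:

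- $\sigma_c\,\mathbb EM$ from the source to contest $c$;
- $\mathbb P(\tau)(1-J\sigma_c)$ from $c$ to type $\tau$, which is nonnegative because (b) gives $\sigma_c\le1/2$;
- $\mathbb P(\tau)M$ from $\tau$ to the sink.

By the max-flow min-cut theorem, (14) is solvable if every nonempty $S\subseteq\{1,\dots,k\}$ satisfies

$$\sigma(S)\,\mathbb EM\le\mathbb E\min\{M,\ |S|-J\sigma(S)\},\tag{15}$$

where $\sigma(S)=\sum_{c\in S}\sigma_c$.

If $|S|\le n-1$, then $M\ge|S|$, so the minimum is always its second term. In this case (15) reads $\sigma(S)\,\mathbb E[M+J]\le|S|$, which follows from (13).

If $|S|\ge n$, we claim that $(n+2)\sigma(S)\le|S|$. This is trivial for $|S|\ge n+2$. Since $\lceil\rho\rceil=k-n$, condition (b) says that $\sigma_1+\dots+\sigma_{k-n}\ge2\sigma_k$. The weights $\sigma_c$ are nondecreasing. Hence any $k-n$ defended contests have weight at least $2\sigma_k$, and any $k-n-1$ have weight at least $\sigma_k$. For $|S|\in\{n,n+1\}$, it follows that

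$$1-\sigma(S)\ge(n+2-|S|)\,\sigma_k\ge(n+2-|S|)\,\frac{\sigma(S)}{|S|},$$

which proves the claim. Since $M+J\le n+2$, both terms of the minimum in (15) are at least $M\sigma(S)$. Thus (15) holds.

*Step 3: the assignment.* Given $Z$, form the matrix with $J$ rows equal to $\sigma$ and $M$ rows equal to $e^\tau/M$. By (14), Birkhoff–von Neumann assigns the nonzero deficits to distinct contests with these marginals. The resulting allocation has total $\rho$.

We have $\mathbb P(x_c=0)=\sigma_c\,\mathbb EM$, and the law of $Z$ restricted to $(0,1)$ is symmetric. Hence, for $c\le k$ and $0<u\le1$,

$$G_c(u)=\frac{R-1+1/q+2\,\mathbb P(0<Z<u)}H.$$

Taking $u=1$ gives the stated value of $g(1)$. For $0<u<1$, symmetry gives

$$\mathbb P(0<Z<u)+\mathbb P(0<Z<1-u)\le1-1/q,$$

so $g(u)+g(1-u)\le2R/H$. ∎

### C. The criterion is not sufficient without an assumption

Take $v=(3,1,1)$ and $r=4/3$. Then $k=3$, $H_3=7/3$ and $\Delta(r)=2/3=1-1/q$. Assumption (A) fails because $v_3H_2=4/3$.

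Suppose that $W=U$. By Proposition 2.1, some optimal strategy of $\mathcal X$ uses only multiples of $1/3$. In the proof of Lemma 4.2, we have $w=10/7$ and $H_T=4/3>1/v_j$, so case (ii) holds. All three functions $G_c$ therefore equal $g$, and $\nu$ is symmetric.

Lemmas 4.1 and 4.2 give $|\mu|=4/3$. By (9), $g(1)=1$, and so $g(0+)=3/7$. Consequently,

$$\mathbb P(x_1=1)=\tfrac23,\qquad\mathbb P(x_2=\tfrac13)=\mathbb P(x_3=\tfrac13)=\tfrac27.$$

When $x_1=1$, one of $x_2$ and $x_3$ must equal $1/3$. This requires $2/3\le4/7$, a contradiction. Hence $W>U$. ∎
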